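# Uniqueness for small control costs in optimal control of semilinear equations and the critical integrability of the desired state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed tracking problem for a monotone semilinear elliptic equation on a bounded convex domain in dimension $d=2,3$, without control or state constraints. The desired state $y_0$ is fixed and the cost parameter $\alpha$ tends to zero. If the derivative of the nonlinearity is locally Lipschitz and $y_0$ is bounded, then the first order conditions have exactly one solution for all small $\alpha$, regardless of the size of $y_0$ and the growth of the nonlinearity. For $\phi(y)=|y|^{m-1}y$, $m\ge2$, it suffices that $y_0\in L^2\cap L^{q_*}$ with $q_*=d(m-1)/2$, and the global optimality test of Ahmad Ali, Deckelnick and Hinze is then passed for all small $\alpha$. This exponent is sharp: if $q_*>2$ and the domain has a reflection symmetry, there is a single $y_0$ in weak $L^{q_*}$ for which the problem has at least two global minima for every small $\alpha$.

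## 1 Introduction and problem setting

Throughout, $\Omega$ is a bounded convex domain in $\mathbb R^d$, $d\in\{2,3\}$, and the state equation is
$$-\Delta y+\phi(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$
The Carathéodory function $\phi$ is $C^1$ in its second argument, $\phi_y(\cdot,0)\in L^\infty(\Omega)$, and for almost all $x\in\Omega$
$$\phi(x,0)=0,\qquad \phi_y(x,\cdot)\ge0,\qquad |\phi_y(x,y_2)-\phi_y(x,y_1)|\le\Lambda(t)|y_2-y_1|\ \text{ if }|y_1|,|y_2|\le t. \tag{1.2}$$
Here $\Lambda:[0,\infty)\to[0,\infty)$ is nondecreasing and otherwise arbitrary. Each $u\in L^2(\Omega)$ has a unique state $\mathcal G(u)\in H^2(\Omega)\cap H^1_0(\Omega)\subset C^0(\bar\Omega)$. Given $y_0\in L^2(\Omega)$ and $\alpha>0$, our problem is
$$(\mathbb P)\qquad\min_{u\in L^2(\Omega)}J(u):=\frac12\|\mathcal G(u)-y_0\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2 .$$
A global minimum exists. Every local minimum $\bar u$ is a *stationary point*, meaning that there are $\bar y,\bar p\in H^2(\Omega)\cap H_0^1(\Omega)$ with
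$$-\Delta\bar y+\phi(\cdot,\bar y)=\bar u,\qquad-\Delta\bar p+\phi_y(\cdot,\bar y)\bar p=\bar y-y_0,\qquad\bar p+\alpha\bar u=0. \tag{1.3}$$
Since $J$ need not be convex, a stationary point need not be optimal. Ahmad Ali, Deckelnick and Hinze [1, 2] found a test for global optimality, which in the absence of constraints reads as follows.

**Theorem 1.1** ([2, Theorem 2.5]). *Let $\Omega$ be polygonal or polyhedral. Suppose that there are $\gamma\in[0,1)$ and $M>0$ with*
$$\Big|\frac{\phi_y(x,y_2)-\phi_y(x,y_1)}{y_2-y_1}\Big|\le M\Big(\frac{\phi(x,y_2)-\phi(x,y_1)}{y_2-y_1}\Big)^\gamma \tag{1.4}$$
*for almost all $x$ and all $y_1\ne y_2$. Put $q_*:=\frac d{2(1-\gamma)}$, let $q_*\le q<\infty$, with $q>q_*$ if $d=2$, and put $\rho:=\frac d{2q}+\gamma$. There is an explicit $\eta_0=\eta_0(d,q,\gamma,M)>0$ such that a stationary point with*
$$\|\bar p\|_{L^q}<\eta_0\,\alpha^{\rho/2} \tag{1.5}$$
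*is the unique global minimum of $(\mathbb P)$.*

The power $\phi_m(y):=|y|^{m-1}y$, $m\ge2$, satisfies (1.4) with $\gamma=\frac{m-2}{m-1}$, so that $q_*=\frac{d(m-1)}2$.

The right-hand side of (1.5) vanishes with $\alpha$, and one might expect uniqueness to be lost as the convex term in $J$ is switched off. In a computation with $\phi_3$ and a large unreachable $y_0$ in [1, Table 2 of the arXiv version], the test indeed fails for all listed $\alpha\le10^{-2}$. However, the quotient of the two sides of (1.5) in that table is $1.52$, $1.39$ and $1.15$ for $\alpha=10^{-4}$, $10^{-5}$ and $10^{-6}$. This suggests our question: *for which desired states do uniqueness and (1.5) hold for all sufficiently small $\alpha$?*

We show that a bounded $y_0$ admits only one stationary point for all small $\alpha$, for every $\phi$ as in (1.2). Under (1.4) it is enough that $y_0\in L^2\cap L^{q_*}$, and then (1.5) holds for each admissible $q$ once $\alpha$ is small. Conversely, let $\phi=\phi_m$ with $q_*>2$, and let $\Omega$ be symmetric about a hyperplane. We construct one $y_0$, lying in $L^s$ for all $s<q_*$, for which $(\mathbb P)$ has at least two global minima for *every* small $\alpha$. Thus $q_*$, which enters Theorem 1.1 through the Gagliardo–Nirenberg inequality, is a critical exponent of the control problem itself. For instance, with $\phi(y)=y^3$, uniqueness for small $\alpha$ holds for every $y_0\in L^2$ on a square, but not on a cube. All results concern the continuous problem, and we do not compute the constants.

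One special case follows directly from Theorem 1.1. For a global minimum, $J(\bar u)\le J(0)$ gives $\|\bar p\|_{L^2}\le\sqrt\alpha\|y_0\|_{L^2}$, and hence (1.5) with $q=2$ for small $\alpha$ if $q_*<2$. This argument covers $y|y|$ but not $y^3$, and it does not exclude other stationary points.

Uniqueness for small desired states was obtained by Porretta and Zuazua [10]. Pighin [9] constructed desired states with two global minima for a fixed cost parameter, for boundary control and for disjoint control and observation regions. Christof and Hafemeyer [5] proved nonuniqueness for non-affine, weakly continuous control-to-state maps when a desired control may be chosen along with the desired state. Both papers point out that symmetry can cause nonuniqueness. The local theory based on second order conditions is surveyed in [4]. For the Poisson equation, the limit $\alpha\to0$ and the associated length scale $\alpha^{1/4}$ are studied, for example, in [7]. Our proofs use three classical tools: Kato's inequality [6], exponential weights in the manner of Agmon [3], and Nash's inequality [8].

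In §2 we bound all stationary points in the maximum norm and deduce the uniqueness results. The examples of nonuniqueness are constructed in §3. Three auxiliary lemmas are proved in the Appendix.

## 2 Uniqueness conditions for $(\mathbb P)$

After rescaling, (1.3) takes the form
$$-\Delta y+ay=u,\qquad-\Delta u+bu=f-y\qquad\text{in }D. \tag{2.1}$$
Here $D$ is a bounded convex domain, $a,b\in L^\infty(D)$ are nonnegative, $f\in L^2(D)$ and $y,u\in H^2(D)\cap H_0^1(D)$. We extend these functions by zero and integrate over $\mathbb R^d$ unless stated otherwise. We write $z:=y+iu$ and $r:=|z|$, and denote by $\tilde r(x)$ the mean of $r$ over $B_1(x)$. By Lemma 4.1,
$$r(x)\le\tilde r(x)+C\|f\|_{L^2(B_1(x))}\qquad\text{for all }x\in\mathbb R^d. \tag{2.2}$$

Let $\omega>0$ be Lipschitz. We test the equations in (2.1) with $\omega y$ and $\omega u$ and add them. The terms $\omega uy$ cancel, and Young's inequality gives
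$$\mathcal D:=\int\omega\big(|\nabla z|^2+ay^2+bu^2\big)\le2\int\omega|f||u|+\int\frac{|\nabla\omega|^2}{\omega}r^2. \tag{2.3}$$
Testing instead with $\omega U$ and $\omega Y$, where $U,Y\in H_0^1(D)$, and subtracting yields
$$\int\omega(uU+yY)=\int\Big(\nabla y\cdot\nabla(\omega U)-\nabla u\cdot\nabla(\omega Y)+\omega(ayU-buY)+\omega fY\Big). \tag{2.4}$$

### 2.1 A bound in the maximum norm

The following lemma restricts the coefficients only where $y$ is of moderate size. This will allow us to apply it to a stationary point about which nothing is known in advance.

**Lemma 2.1.** *There is $L\ge1$, depending only on $d$, with the following property. If (2.1) holds, if $\|f\|_{L^2(A)}\le1$ whenever $|A|\le1$, and if $|a-b|\le1$ a.e. in $\{|y|\le2L\}$, then $r\le L$ everywhere.*

*Proof.* In this proof $C$ depends only on $d$, and in particular not on $L$. Since $|B_1|<5$, (2.2) gives $r\le\tilde r+C$. For large $L$, the compact set $G:=\{\tilde r\ge L/2\}$ therefore contains the complement of $Z:=\{x\in\mathbb R^d:r(x)\le L\}$. We assume $G\neq\emptyset$ and derive a contradiction. Let
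$$\omega:=\exp\big(-\tfrac15\operatorname{dist}(\cdot,G)\big).$$
Then $\omega\le1$, $|\nabla\omega|\le\omega/5$, and $\nabla\omega=0$ a.e. outside $Z$.

*Step 1: an energy estimate.* With $T(t,k):=\max(-k,\min(t,k))$ define
$$U:=T\big(u,\max(|y|,L)\big),\qquad Y:=T\big(y,\max(|u|,2L-|y|)\big),$$
$$W:=uU+yY,\qquad v:=\max(|u|,|Y|).$$
The functions $U,Y,v$ belong to $H_0^1(D)$, and their gradients are bounded in modulus by $|\nabla z|$. Moreover $|U|\le|u|$, $|Y|\le|y|$, $U^2\le uU$ and $Y^2\le yY$. We claim that
$$W=r^2\ge v^2\ \text{ in }Z,\qquad W\ge\tfrac L2v\ \text{ outside }Z, \tag{2.5}$$
$$|ayU|+|buY|\le ay^2+bu^2+\tfrac12W. \tag{2.6}$$

In $Z$ we have $U=u$ and $Y=y$. Outside $Z$ there are two cases. If $|y|\ge|u|$, then $|y|\ge L/2$ and $v=|Y|$. If $|u|>|y|$, then $|U|\ge L/2$ and $v=|u|$. This proves (2.5).

Where $|y|>2L$ we have $|U|\le|y|$ and $|Y|\le|u|$, which gives (2.6). Elsewhere $|a-b|\le1$, so that
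$$2|ayU|\le ay^2+(b+1)U^2,\qquad 2|buY|\le bu^2+(a+1)Y^2,$$
and (2.6) follows again.

Put $\mathcal W:=\int\omega W$ and $F:=\int\omega|f|v$. The two gradient terms in (2.4) are together bounded by
$$2\omega|\nabla z|^2+\omega\sqrt W|\nabla z|\le\omega\big(3|\nabla z|^2+\tfrac14W\big).$$
Hence (2.4) and (2.6) give $\frac14\mathcal W\le3\mathcal D+F$, while (2.3) and (2.5) give $\mathcal D\le2F+\frac1{25}\mathcal W$. Combining the two,
$$\mathcal E:=\mathcal D+\mathcal W\le60F. \tag{2.7}$$

*Step 2: a lower bound for the energy.* We show that
$$1+\int_Z\omega\le CL^{-2}\mathcal E. \tag{2.8}$$
Let $e:=\omega(|\nabla z|^2+W)$ and $x\in G$. Since $|\nabla r|\le|\nabla z|$ and $\omega\ge\exp(-1/5)$ in $B_1(x)$, Poincaré's inequality implies
$$\int_{B_1(x)}\big((r-\tilde r(x))^2+W\big)\le C\int_{B_1(x)}e .$$
In $Z$, the integrand on the left is at least $\tilde r(x)^2/2\ge L^2/8$. If $x\in\partial G$, then $\tilde r(x)=L/2$, and this lower bound also holds outside $Z$. Thus
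$$L^2|B_1(x)\cap Z|\le C\int_{B_1(x)}e\quad(x\in G),\qquad L^2\le C\int_{B_1(x)}e\quad(x\in\partial G).$$

The unit balls centred in a maximal $1$-separated subset of $G$ cover $G$ with bounded overlap. The first inequality therefore gives $|G\cap Z|\le CL^{-2}\mathcal E$. Next let $x^{(1)},\dots,x^{(n)}$ be a maximal $1$-separated subset of $\partial G\neq\emptyset$. The second inequality gives $1\le n\le CL^{-2}\mathcal E$. For $x\notin G$ we have $\operatorname{dist}(x,G)\ge\min_j|x-x^{(j)}|-1$, so that $\int_{\mathbb R^d\setminus G}\omega\le Cn$. This proves (2.8).

*Step 3: absorbing the right-hand side.* From (2.5) and (2.8) we obtain
$$\|\omega v\|_{L^1}\le\frac2L\mathcal E+\mathcal E^{1/2}\Big(\int_Z\omega\Big)^{1/2}\le\frac CL\mathcal E,\qquad\|\nabla(\omega v)\|_{L^2}\le C\mathcal E^{1/2}\le\frac CL\mathcal E .$$
In the second estimate we used that $\nabla\omega$ vanishes outside $Z$. The hypothesis on $f$ implies that $\{|f|>1\}$ has measure at most $1$, so the $L^2$-norm of $f$ on this set is at most $1$. With Nash's inequality on $\mathbb R^d$ we conclude that
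$$F\le\|\omega v\|_{L^1}+\|\omega v\|_{L^2}\le C\big(\|\omega v\|_{L^1}+\|\nabla(\omega v)\|_{L^2}\big)\le\frac CL\mathcal E .$$
Since $0<\mathcal E<\infty$, this contradicts (2.7) for large $L$. Hence $G=\emptyset$ and $Z=\mathbb R^d$. ∎

### 2.2 Conditions involving the desired state

We measure $y_0$ by
$$N_\alpha:=\alpha^{-d/8}\sup\big\{\|y_0\|_{L^2(A)}:A\subset\Omega,\ |A|\le\alpha^{d/4}\big\}.$$
If $y_0\in L^s(\Omega)$ with $2\le s\le\infty$, then Hölder's inequality and the absolute continuity of the integral give
$$N_\alpha\le\alpha^{-\frac d{4s}}\|y_0\|_{L^s},\qquad\text{and}\qquad N_\alpha=o\big(\alpha^{-\frac d{4s}}\big)\ \text{ as }\alpha\to0\ \text{ if }s<\infty. \tag{2.9}$$

**Theorem 2.2.** *Let $L=L(d)$ be as in Lemma 2.1, and suppose that*
$$2L\sqrt\alpha\,N_\alpha\,\Lambda(2LN_\alpha)\le1. \tag{2.10}$$
*Then $(\mathbb P)$ has exactly one stationary point. It is the unique global minimum, and*
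$$(\bar y^2+\alpha\bar u^2)^{1/2}\le LN_\alpha\quad\text{in }\Omega. \tag{2.11}$$

*Proof.* Consider any solution of (1.3). Let $h:=\alpha^{1/4}$, $D:=h^{-1}\Omega$ and $N>0$. We evaluate the functions
$$y:=\frac{\bar y}N,\quad u:=\frac{\sqrt\alpha\,\bar u}N,\quad f:=\frac{y_0}N,\quad a:=\sqrt\alpha\int_0^1\phi_y(\cdot,t\bar y)\,dt,\quad b:=\sqrt\alpha\,\phi_y(\cdot,\bar y)$$
at $hx$, $x\in D$, and obtain a solution of (2.1). If $y_0=0$, then (2.3) with $\omega=1$ gives $\bar y=\bar u=0$, and we are done.

Otherwise take $N=N_\alpha$. Then $\|f\|_{L^2(A)}\le1$ for $|A|\le1$. In $\{|y|\le2L\}$ we have $|a-b|\le\sqrt\alpha\,LN\Lambda(2LN)\le\frac12$. Lemma 2.1 thus shows that *every* stationary point satisfies (2.11).

Now let $\bar u_1,\bar u_2$ be stationary, and put $w:=\bar y_1-\bar y_2$, $v:=\bar u_1-\bar u_2$ and $c:=\int_0^1\phi_y(\cdot,\bar y_2+tw)\,dt$. We test the difference of the state equations with $\alpha v$ and that of the adjoint equations with $w$. Eliminating $\int\nabla w\cdot\nabla v$ leads to
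$$\|w\|_{L^2}^2+\alpha\|v\|_{L^2}^2=\alpha\int_\Omega\big(c-\phi_y(\cdot,\bar y_1)\big)wv-\alpha\int_\Omega\big(\phi_y(\cdot,\bar y_1)-\phi_y(\cdot,\bar y_2)\big)\bar u_2w .$$
By (2.10) and (2.11),
$$\sqrt\alpha\,|c-\phi_y(\cdot,\bar y_1)|\le\tfrac12,\qquad\alpha\,|\phi_y(\cdot,\bar y_1)-\phi_y(\cdot,\bar y_2)|\,|\bar u_2|\le\tfrac12|w|.$$
The right-hand side of the identity is therefore at most $\frac34\|w\|_{L^2}^2+\frac\alpha4\|v\|_{L^2}^2$, and $v=0$. Since a global minimum exists and is stationary, the proof is complete. ∎

For unbounded desired states we use the growth condition
$$\Lambda(t)\le C(1+t)^{m-2}\ \text{ with some }m\ge2,\qquad\text{and put}\quad q_*:=\tfrac{d(m-1)}2. \tag{2.12}$$
Under (1.4) one can choose such a $\Lambda$ with $m-1=\frac1{1-\gamma}$, so the two definitions of $q_*$ agree. Indeed, $S:=\max_{|y|\le t}\phi_y(x,y)$ satisfies $S\le\phi_y(x,0)+MtS^\gamma$. Hence $S\le C(1+t)^{1/(1-\gamma)}$, and $MS^\gamma$ is a Lipschitz constant for $\phi_y(x,\cdot)$ on $[-t,t]$.

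**Corollary 2.3.** *Suppose that either $y_0\in L^\infty(\Omega)$, or (2.12) holds and $y_0\in L^2(\Omega)\cap L^{q_*}(\Omega)$. Then there is $\alpha_0>0$ such that $(\mathbb P)$ has exactly one stationary point for every $\alpha\in(0,\alpha_0]$.*

*Proof.* In the first case $N_\alpha\le\|y_0\|_{L^\infty}$. In the second case, (2.9) with $s=\max(2,q_*)$ and the identity $\frac d{4q_*}=\frac1{2(m-1)}$ show that
$$\sqrt\alpha\,(1+N_\alpha)^{m-1}\to0\quad\text{as }\alpha\to0. \tag{2.13}$$
In both cases (2.10) holds for small $\alpha$. ∎

**Example 2.4.** The corollary covers all bounded desired states for $\phi(y)=\sinh y$ and $\phi(y)=e^y-1$, neither of which satisfies (1.4). It covers $y_0\in L^2$ for $y|y|$, $y_0\in L^d$ for $y^3$, and $y_0\in L^{2d}$ for $y^5$. For $\phi_m$ we may take $\Lambda(t)=m(m-1)t^{m-2}$, and (2.10) becomes
$$N_\alpha\le c(d,m)\,\alpha^{-\frac d{4q_*}}. \tag{2.14}$$

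### 2.3 The bound on $\|\bar p\|_{L^q}$ for small $\alpha$

**Theorem 2.5.** *Suppose that (1.4) holds and that $y_0\in L^2(\Omega)\cap L^{q_*}(\Omega)$. Let $q_*\le q<\infty$ and $\rho=\frac d{2q}+\gamma$. Then the stationary point of Corollary 2.3 satisfies*
$$\|\bar p\|_{L^q}=o(\alpha^{\rho/2})\quad\text{as }\alpha\to0.$$
*In particular, for each $q$ admitted in Theorem 1.1, the test (1.5) is passed for all sufficiently small $\alpha$.*

*Proof.* Let $s:=\max(2,q_*)$ and $z:=\bar y+i\sqrt\alpha\,\bar u$. By (1.3),
$$(i-\sqrt\alpha\Delta)z=iy_0-k,\qquad k:=\sqrt\alpha\big(\phi(\cdot,\bar y)+i\sqrt\alpha\,\phi_y(\cdot,\bar y)\bar u\big).$$
From (2.11)–(2.13) we get $|k|\le\delta_\alpha|z|$ with numbers $\delta_\alpha\to0$. For $\psi\in C_c^\infty(\Omega)$, Lemma 4.2 gives
$$\|z-\psi\|_{L^s}\le s\big(\|y_0-\psi\|_{L^s}+\sqrt\alpha\|\Delta\psi\|_{L^s}+\delta_\alpha\|z\|_{L^s}\big).$$
The choice $\psi=0$ shows that $z$ stays bounded in $L^s$. Letting first $\alpha\to0$ and then $\psi\to y_0$ shows that $z\to y_0$ in $L^s$. Taking imaginary parts, we find $\|\bar p\|_{L^s}=o(\sqrt\alpha)$. This settles the case $q\le s$, because $\rho\le1$.

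For $q>s$ we interpolate with $\|\bar p\|_{L^\infty}\le L\sqrt\alpha N_\alpha\le C\alpha^{\frac12-\frac d{4s}}$ and obtain
$$\|\bar p\|_{L^q}=o\big(\alpha^{\frac12-\frac d{4s}+\frac d{4q}}\big).$$
The claim follows from $\frac12-\frac d{4s}\ge\frac12-\frac d{4q_*}=\frac\gamma2$. ∎

**Remark 2.6.** Theorem 2.5 does not extend to finite control bounds. Let $U_{ad}$ be the corresponding admissible set, and let $y_0\notin\mathcal G(U_{ad})$. The set $\mathcal G(U_{ad})$ is compact in $C^0(\bar\Omega)$. If $\bar p\to0$ in $L^1$ along a sequence of stationary points, the adjoint equation would give $\bar y\to y_0$ in the sense of distributions, which is impossible. Hence (1.5) fails for all small $\alpha$. This agrees with the failures reported for control constraints in [2, §4].

## 3 Nonuniqueness below the critical exponent

In this section $\phi=\phi_m$ with $m\ge2$. We write $\phi''(y)=m(m-1)|y|^{m-2}\operatorname{sgn}y$, with $\phi''(0)=0$. Points are denoted by $x=(x_1,x')$, and a function is called *even* if it is even in $x_1$. For $y\in H^2(\mathbb R^d)$, $f\in L^2(\mathbb R^d)$ and $\beta>0$ let
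$$\mathcal A(y):=-\Delta y+\phi(y),\qquad E_{\beta,f}(y):=\tfrac12\|y-f\|_{L^2}^2+\tfrac\beta2\|\mathcal A(y)\|_{L^2}^2 .$$
This functional is continuous on $H^2(\mathbb R^d)$. With $\nu:=\frac2{m-1}=\frac d{q_*}$ and $(S_hy)(x):=h^{-\nu}y(x/h)$ we have
$$E_{h^4\beta,S_hf}(S_hy)=h^{d-2\nu}E_{\beta,f}(y). \tag{3.1}$$
The same identity relates the problems $(\mathbb P)$ on $D$ and on $hD$.

We also use the abbreviations
$$\mathcal R(v,w):=\phi(v+w)-\phi(v)-\phi'(v)w,\qquad P_\sigma(w):=\sigma(\sigma+|w|)^{m-2}|w|.$$
For real numbers with $|v|\le\sigma$ and $|c|\le|w|$, the local Lipschitz bound for $\phi'$ gives, with $C=C(m)$,
$$\begin{gathered}|\mathcal R(v,w)|\le C(\sigma+|w|)^{m-2}w^2,\qquad|\phi(v+w)-\phi(v)-\phi(w)|\le CP_\sigma(w),\\ \sigma|\mathcal R(v,w)-\mathcal R(v,c)|\le CP_\sigma(w)|w-c|.\end{gathered} \tag{3.2}$$

### 3.1 Symmetry breaking in the whole space

We construct a long, low ridge along $\{x_1=0\}$ which is optimal among all even states but unstable under an odd perturbation.

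**Proposition 3.1.** *There is an even $f\in L^\infty(\mathbb R^d)$ with compact support such that no even function minimizes $E_{1,f}$ over $H^2(\mathbb R^d)$.*

*Proof.* By (3.1) it suffices to prove this for $E=E_{\beta,f}$ with some $\beta>0$. Let $g$ and $\kappa>0$ be as in Lemma 4.3. Fix $\zeta\in C_c^\infty(\mathbb R^{d-1})$ with $0\le\zeta\le1$ and $\zeta=1$ in the unit ball. For $0<\varepsilon\le1$ and $\ell\ge1$ put
$$\sigma(x'):=\varepsilon\zeta(x'/\ell),\qquad y_*(x):=\sigma(x')g(x_1),\qquad u_*:=\mathcal A(y_*),$$
$$f:=y_*+\beta\big(-\Delta u_*+\phi'(y_*)u_*\big).$$
Since $u_*\in W^{2,\infty}$, the function $f$ is bounded. It is even and has compact support. By the choice of $f$, every $w\in H^2(\mathbb R^d)$ satisfies
$$\frac{E(y_*+w)-E(y_*)}\beta=\frac{\|w\|_{L^2}^2}{2\beta}+\frac12\|\mathcal A(y_*+w)-\mathcal A(y_*)\|_{L^2}^2+\int u_*\mathcal R(y_*,w). \tag{3.3}$$
This is the expansion on which [1, 2] are based.

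*Even perturbations.* Let $\Sigma:=\{|x_1|<1\}$. Since $\int(-\Delta w)\phi(w)\ge0$ and $\|\Delta w\|_{L^2}\ge\|\partial_1^2w\|_{L^2}$, we have
$$\|\mathcal A(w)\|_{L^2}^2\ge\int\big(|\partial_1^2w|^2+|w|^{2m}\big).$$
Together with the second inequality in (3.2), this yields
$$\frac12\|\mathcal A(y_*+w)-\mathcal A(y_*)\|_{L^2}^2\ge\frac14\int\big(|\partial_1^2w|^2+|w|^{2m}\big)-C\int_\Sigma P_\sigma(w)^2 .$$
Furthermore $u_*=-\sigma g''+\phi(y_*)-g\Delta_{x'}\sigma$, so the first inequality in (3.2) gives
$$\int u_*\mathcal R(y_*,w)\ge-\int_\Sigma\sigma g''\mathcal R(\sigma g,w)-C\int_\Sigma P_\sigma(w)^2-\frac C{\ell^2}\int\big(w^2+|w|^{2m}\big).$$
The constants are independent of $\varepsilon,\beta,\ell$. If $w$ is even, we can apply Lemma 4.3(ii) to $w(\cdot,x')$ for almost every $x'$. Thus there is $\varepsilon_0>0$, independent of $\beta$ and $\ell$, such that for $\varepsilon\le\varepsilon_0$ and all even $w$
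$$\frac{E(y_*+w)-E(y_*)}\beta\ge\Big(\frac1{2\beta}-\frac C{\ell^2}\Big)\int w^2+\Big(\frac18-\frac C{\ell^2}\Big)\int|w|^{2m}. \tag{3.4}$$

*An odd perturbation.* Note that $u_*=0$ a.e. in $\{y_*=0\}$. For $w\in C_c^\infty(\mathbb R^d)$, (3.3) and dominated convergence therefore give, also when $m=2$,
$$Q(w):=\lim_{t\to0}\frac{E(y_*+tw)-E(y_*)}{\beta t^2/2}=\int\Big(\frac{w^2}\beta+\big(-\Delta w+\phi'(y_*)w\big)^2+u_*\phi''(y_*)w^2\Big).$$
We take $w(x)=\xi(x_1)\chi(x'/\ell)$. Here $\chi$ is smooth with compact support in the open unit ball and $\|\chi\|_{L^2}=1$, and $\xi\in C_c^\infty(\mathbb R)$ is odd with $\xi(t)=t$ on $[-1,1]$. Then
$$\lim_{\ell\to\infty}\ell^{1-d}Q(w)=\int_{\mathbb R}\Big(\frac{\xi^2}\beta+|\xi''|^2\Big)dt-\kappa\varepsilon^{m-1}+\varepsilon^{2m-2}\int_{-1}^1\big(\phi'(g)^2+\phi(g)\phi''(g)\big)t^2\,dt .$$

First fix $\varepsilon\le\varepsilon_0$ so that the last two terms have a negative sum. Replacing $\xi$ by $\lambda\xi(\cdot/\lambda)$ with $\lambda\ge1$ divides $\int|\xi''|^2$ by $\lambda$. We can therefore choose $\xi$, and then $\beta$, so that the limit is negative. Finally take $\ell$ so large that $Q(w)<0$ and both coefficients in (3.4) are positive. Then every even $y$ satisfies $E(y)\ge E(y_*)>\inf E$. ∎

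### 3.2 Desired states with several global minima

We fix $f$ as in Proposition 3.1. The loss of symmetry survives a small dilation of $f$ and large changes of the data far away.

**Lemma 3.2.** *There are $\lambda_0>1$ and $R_0>0$ with the following property. Let $1\le\lambda\le\lambda_0$ and $R\ge R_0$, and let $D\supset B_R(0)$ be a bounded convex domain symmetric about $\{x_1=0\}$. Suppose that $\tilde f=S_\lambda f$ in $B_R(0)$ and $\|\tilde f\|_{L^2(D)}\le R^2$. Then problem $(\mathbb P)$ on $D$ with $\alpha=1$ and desired state $\tilde f$ has no even globally optimal state.*

*Proof.* Otherwise there are $\lambda_n\to1$, $R_n\to\infty$, corresponding $D_n$ and $f_n$, and global minima $u_n$ with even states $y_n$. They solve (2.1) with $a=|y_n|^{m-1}$ and $b=ma$. Let
$$\omega:=\exp\big(-\theta(|x|-R_n/2)^+\big),\qquad\theta:=(2m)^{-1/2},\qquad X:=\int\omega r^2 .$$
We use (2.4) with $(U,Y)=(u_n,y_n)$ and the bound $|a-b||y_nu_n|\le\frac m2(ay_n^2+bu_n^2)$. Together with (2.3) this gives
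$$X\le m\mathcal D+2\int\omega|f_n|r,\qquad\mathcal D\le2\int\omega|f_n|r+\frac X{2m}.$$
By the Cauchy–Schwarz inequality,
$$X+\mathcal D\le C\int\omega f_n^2\le C\big(\|S_{\lambda_n}f\|_{L^2}^2+R_n^4\exp(-\theta R_n/2)\big)\le C .$$
Hence $y_n,u_n$ are uniformly bounded in $H^1(B_{R_n/2})$ and, by (2.2), in $L^\infty(B_{R_n/2-1})$. A subsequence converges in $L^2_{loc}$ to functions $y,u\in H^1(\mathbb R^d)\cap L^\infty(\mathbb R^d)$ with $\mathcal A(y)=u$. In particular $y\in H^2(\mathbb R^d)$, and $y$ is even.

Let $w\in C_c^\infty(\mathbb R^d)$. For large $n$, the function $y_n+w$ is the state of the control $u_n+v_n$, where $v_n:=-\Delta w+\phi(y_n+w)-\phi(y_n)$. Optimality implies
$$0\le\int_{\operatorname{supp}w}\Big((y_n-S_{\lambda_n}f)w+\tfrac12w^2+u_nv_n+\tfrac12v_n^2\Big)\longrightarrow E_{1,f}(y+w)-E_{1,f}(y).$$
By density, $y$ minimizes $E_{1,f}$ over $H^2(\mathbb R^d)$. This contradicts Proposition 3.1. ∎

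**Theorem 3.3.** *Let $\phi(y)=|y|^{m-1}y$ with $m\ge2$, let $q_*=\frac{d(m-1)}2$, and let $\Omega$ be symmetric about a hyperplane.*

*(a) For $2\le s\le\infty$ let $\operatorname{rad}_s(\alpha)$ be the infimum of $\|y_0\|_{L^s}$ over all $y_0$ for which $(\mathbb P)$ has more than one global minimum. There are $c,C,\alpha_0>0$ such that*
$$c\,\alpha^{\frac d4(\frac1s-\frac1{q_*})}\le\operatorname{rad}_s(\alpha)\le C\,\alpha^{\frac d4(\frac1s-\frac1{q_*})}\qquad\text{for }0<\alpha\le\alpha_0 .$$

*(b) If $q_*>2$, there are $\alpha_0>0$ and $y_0\in L^2(\Omega)$ with*
$$|\{|y_0|>t\}|\le Ct^{-q_*}\qquad\text{for all }t>0, \tag{3.5}$$
*such that $(\mathbb P)$ has at least two global minima for every $\alpha\in(0,\alpha_0]$.*

*Proof.* We may assume that the hyperplane is $\{x_1=0\}$ and that $0\in\Omega$. If $y_0$ is even, reflection maps global minima to global minima. For nonuniqueness it thus suffices to show that no optimal state is even. Put $h:=\alpha^{1/4}$.

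(a) The lower bound follows from Theorem 2.2, (2.9) and (2.14). For the upper bound take $y_0:=S_hf$, whose $L^s$-norm is $h^{d/s-\nu}\|f\|_{L^s}$ for small $h$. By (3.1), $(\mathbb P)$ is equivalent to the problem on $h^{-1}\Omega$ with cost parameter $1$ and desired state $f$. Lemma 3.2 applies to it when $h$ is small.

(b) Let $h_k:=\lambda_0^{-k}$, and let $B^{(k)}$ be the open ball with centre $x^{(k)}:=e_2/k$ and radius $\frac1{4k^2}$. These balls are disjoint, because $|x^{(k)}-x^{(j)}|\ge\frac1{2k^2}$ for all $j\ne k$. Define the even function
$$y_0(x):=\sum_{k\ge k_0}(S_{h_k}f)(x-x^{(k)}),$$
where $k_0$ is so large that the $k$-th term is supported in $B^{(k)}$ and $B^{(k)}\subset\Omega$ for all $k\ge k_0$. Summing a geometric series, we find
$$|\{|y_0|>t\}|\le C\sum_{k:\ h_k^\nu<\|f\|_{L^\infty}/t}h_k^d\le Ct^{-d/\nu}.$$
This is (3.5). Hence $y_0\in L^s(\Omega)$ for all $1\le s<q_*$, and in particular $y_0\in L^2(\Omega)$.

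Given a small $\alpha$, choose $k$ with $h_{k+1}<h\le h_k$. By (3.1), $(\mathbb P)$ is equivalent to the problem on $D:=h^{-1}(\Omega-x^{(k)})$ with cost parameter $1$ and desired state $\tilde f(x):=h^\nu y_0(x^{(k)}+hx)$. With
$$\lambda:=h_k/h\in[1,\lambda_0),\qquad R:=\frac1{4k^2h},$$
we have $B_R(0)\subset D$ and $\tilde f=S_\lambda f$ in $B_R(0)$. Since $k=O(|\log h|)$, for all sufficiently small $h$ we also have $R\ge R_0$ and
$$\|\tilde f\|_{L^2(D)}=h^{\nu-d/2}\|y_0\|_{L^2}\le h^{-3/2}\|y_0\|_{L^2}\le R^2 .$$
Lemma 3.2 completes the proof. ∎

**Remark 3.4.** Let $\phi$ and $\Omega$ be as in Theorem 3.3, and let $2\le s\le\infty$. By Corollary 2.3 and part (b), every $y_0\in L^s(\Omega)$ has a unique global minimum for all sufficiently small $\alpha$ if and only if $s\ge q_*$. For $s=2$ this means $m\le1+4/d$.

Moreover, (3.5) with $q_*>2$ implies $\|y_0\|_{L^2(A)}\le C|A|^{1/2-1/q_*}$, and hence $N_\alpha\le C\alpha^{-d/(4q_*)}$. So (2.14) is sharp up to the value of the constant. In particular, a sufficiently small multiple of the desired state in (b) has exactly one stationary point for every $\alpha>0$.

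## 4 Appendix

**Lemma 4.1.** *Every solution of (2.1) satisfies (2.2) with $C=C(d)$.*

*Proof.* Let $r_\epsilon:=(r^2+\epsilon^2)^{1/2}$ and $0\le\chi\in C_c^\infty(\mathbb R^d)$. Testing (2.1) with $\chi y/r_\epsilon$ and $\chi u/r_\epsilon$ and adding gives
$$\int\nabla r_\epsilon\cdot\nabla\chi+\int\frac\chi{r_\epsilon}\big(|\nabla z|^2-|\nabla r_\epsilon|^2+ay^2+bu^2\big)=\int\frac{\chi fu}{r_\epsilon}\le\int\chi|f| .$$
The second integral is nonnegative. Letting $\epsilon\to0$, we obtain $-\Delta r\le|f|$ in the sense of distributions on $\mathbb R^d$.

Let $\psi\in H_0^1(B_1(x))$ solve $-\Delta\psi=|f|$. As $d\le3$, we have $\|\psi\|_{L^\infty}\le C\|f\|_{L^2(B_1(x))}$. The function $r-\psi$ is continuous and subharmonic in $B_1(x)$, and its mean value inequality gives (2.2). ∎

The next lemma is the classical $L^s$ resolvent estimate for the Dirichlet Laplacian.

**Lemma 4.2.** *Let $2\le s<\infty$ and $\epsilon>0$. Then $\|w\|_{L^s}\le s\|(i-\epsilon\Delta)w\|_{L^s}$ for all complex-valued $w\in H^2(\Omega)\cap H_0^1(\Omega)$.*

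*Proof.* Let $w^*$ be the complex conjugate of $w$, and put $I:=\int_\Omega\nabla w\cdot\nabla(|w|^{s-2}w^*)$. Then
$$|I|\le(s-1)\int_\Omega|w|^{s-2}|\nabla w|^2\le(s-1)\operatorname{Re}I.$$
Integration by parts and Hölder's inequality give
$$\big|\,i\|w\|_{L^s}^s+\epsilon I\,\big|\le B:=\|(i-\epsilon\Delta)w\|_{L^s}\|w\|_{L^s}^{s-1}.$$
Hence $\epsilon\operatorname{Re}I\le B$, and $\|w\|_{L^s}^s\le B+\epsilon|I|\le sB$. ∎

**Lemma 4.3.** *Let $\phi=\phi_m$ with $m\ge2$, and let $\mathcal R$ and $P_\sigma$ be as in §3. There is an even $g\in C_c^\infty(-1,1)$ with $|g|\le1$ and the following properties.*

*(i) $\kappa:=\int_{-1}^1g''\phi''(g)\,t^2\,dt>0$.*

*(ii) For each $C_*>0$ there is $\varepsilon_0>0$ such that, for all $0\le\sigma\le\varepsilon_0$ and all even $w\in H^2(-1,1)$,*
$$\int_{-1}^1\Big(\tfrac18\big(|w''|^2+|w|^{2m}\big)-\sigma g''\mathcal R(\sigma g,w)\Big)dt\ge C_*\int_{-1}^1P_\sigma(w)^2\,dt .$$

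*Proof.* Let $\psi\in C^\infty[0,\infty)$ be convex with $\psi(0)=1$ and $\psi=0$ on $[\frac12,\infty)$, and put $g_0(t):=\psi(\sqrt{t^2+\delta^2})$. As $\delta\to0$ we have $t^2g_0''(t)\to t^2\psi''(|t|)$ uniformly. Therefore
$$\int_{-1}^1g_0''\phi''(g_0)t^2\,dt\to2\int_0^{1/2}\psi''\phi''(\psi)t^2\,dt>0 .$$
Fix a small $\delta$, and add to $g_0$ a small multiple of an even smooth function which has compact support in $\{\frac12<|t|<1\}$ and a simple zero. The resulting $g$ satisfies (i) and has a simple zero.

To prove (ii), we first consider constant $w$ and put
$$\Phi(\tau):=-\int_{-1}^1g''\mathcal R(g,\tau)\,dt=\int_{-1}^1|g'|^2\big(\phi'(g+\tau)-\phi'(g)-\phi''(g)\tau\big)dt .$$
The last integrand is nonnegative, because $\phi'$ is convex. Near its simple zero, $g$ maps an interval on which $|g'|\ge c_1>0$ onto some interval $[-v_0,v_0]$. Restricting the integral to that interval and substituting $v=g(t)$ gives
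$$\Phi(\tau)\ge c_1\big(\phi(v_0+\tau)+\phi(v_0-\tau)-2\phi(v_0)\big).$$
The bracket is even in $\tau$, strictly increasing for $\tau>0$, and asymptotic to $\phi''(v_0)\tau^2$ at $0$. Hence $\Phi\ge0$, and for each $T>0$ there is $c_T>0$ with $\Phi(\tau)\ge c_T\tau^2$ on $[-T,T]$.

The case $\sigma=0$ of (ii) is trivial, so let $\sigma>0$. Put $H:=\|w''\|_{L^2(-1,1)}$, and let $c$ be a value of $w$ of least modulus on $[-1,1]$. Since $w$ is even, $w'(0)=0$, and so $|w-c|\le H$. Homogeneity, the third inequality in (3.2) and Young's inequality give
$$-\sigma\int_{-1}^1g''\mathcal R(\sigma g,w)\,dt\ge\sigma^{m+1}\Phi(c/\sigma)-\frac{H^2}{16}-C\int_{-1}^1P_\sigma(w)^2dt .$$
With $C':=C+C_*$, it remains to show that
$$C'\int_{-1}^1P_\sigma(w)^2dt\le\frac18\int_{-1}^1|w|^{2m}dt+\frac{H^2}{16}+\sigma^{m+1}\Phi(c/\sigma). \tag{4.1}$$

Fix $T\ge1$ with $4^{m-2}C'T^{-2}\le\frac18$. Where $|w|\ge T\sigma$ we have $C'P_\sigma(w)^2\le\frac18|w|^{2m}$. If the set $\{|w|<T\sigma\}$ is nonempty, then $|c|<T\sigma$, so that $\sigma^{m+1}\Phi(c/\sigma)\ge c_T\sigma^{m-1}c^2$. On that set
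$$P_\sigma(w)^2\le2(1+T)^{2m-4}\sigma^{2m-2}(c^2+H^2).$$
As $2m-2>m-1>0$, its contribution is bounded by the last two terms in (4.1) once $\sigma$ is small, independently of $w$. ∎
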